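# Randomized Constraints Consensus on a Fixed Graph Is as Reliable as a Single Processor

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the randomized constraints consensus algorithm, each of $n$ processors checks candidate solutions of an uncertain linear program against private samples, with accuracy level $\varepsilon_i$ and confidence level $\delta_i$. The known guarantee for the common solution has levels $\sum_i\varepsilon_i$ and $\sum_i\delta_i$, so every check needs a number of samples growing like $n\ln n$. We ask whether the levels really add, and show that the answer depends on the communication graph. On a fixed graph neither of them does. The unmodified algorithm essentially achieves $\max_i\varepsilon_i$ and $\max_i\delta_i$, whatever the number of nodes and variables, and with equal levels its worst-case failure probability is exactly that of one processor. On a time-varying graph the failure probability is multiplied by an integer that we call the slack, and this factor is sharp up to a constant for every graph sequence. For large slack the accuracy levels can add, already with two variables. Attaching one integer to each message restores the single-processor guarantee on time-varying graphs.

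## 1. Introduction

Sequential randomized methods for robust optimization alternate between computing a candidate solution and testing it on fresh samples. Their guarantee rests on a union bound over the list of candidates, in which the $k$-th test receives a share of the confidence level that is summable in $k$. The idea appears in learning theory (Angluin, 1988) and in robust control (Oishi, 2007; Chamanbaz et al., 2016). The resulting sample sizes do not involve the number of decision variables.

Chamanbaz, Notarstefano and Bouffanais (2017) combine such tests with the constraints consensus scheme of Notarstefano and Bullo (2011). They apply the single-processor guarantee at each node and sum over the nodes, obtaining the levels $\sum_i\varepsilon_i$ and $\sum_i\delta_i$. The extension to mixed-integer programs in Chamanbaz et al. (2021, Theorem 3.3) has the same levels. In the experiments of the first paper, however, the observed violation is proportional to the local level $\varepsilon_i$ while the sum is held constant.

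A related question has been studied for the scenario approach. Margellos et al. (2018) give a guarantee for agents with private samples, which deteriorates as agents are added. Garatti et al. (2026) assess the individual risks collectively and obtain a bound on the joint risk that is uniform in the number of data sets. Their bound depends on a cap on the number of support samples and concerns decisions computed from given data sets. It does not cover an algorithm that samples adaptively and forgets nearly everything it has drawn.

For one candidate chosen in advance, it is classical that tests which must all be passed need no correction for multiplicity (Berger, 1982). The difficulty in a network is that there is no single list of candidates. Different nodes test different points at the same time, with different sample sizes, and the point that survives is selected by the outcomes of these tests.

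The contribution of this paper is to determine what the network certifies. We replay an execution in order of cost rather than time. The replay isolates a short list of candidates that could end the execution, and the communication graph determines how many of these a node can skip. This has three consequences. First, on a fixed graph the network size disappears from both levels, so each test can use about $n$ times fewer samples. Second, on time-varying graphs the same saving holds up to a logarithmic term, which is governed by a graph parameter that we show to be sharp. Third, relaying a counter, in the manner of the logical clocks of Lamport (1978), removes this parameter from the guarantee.

Section 2 states the problem and defines the slack. Section 3 recalls the algorithm and introduces relayed counters. The guarantees are proved in Section 4 and the lower bounds in Section 5. Section 6 compares sample sizes.

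## 2. Problem Formulation

A network of $n\ge2$ nodes is to solve

$$
\min_{\theta\in\mathbb R^d}\ c^T\theta\quad\text{subject to}\quad \theta\in\mathcal H^i(q)\quad\text{for all } q\in\mathbb Q,\ i=1,\dots,n. \tag{1}
$$

Here $\mathcal H^i(q)$ is the polyhedron defined by a finite set $H^i(q)$ of linear inequalities, called *rows*, which only node $i$ can evaluate. The set $\mathbb Q$ contains a nominal value $0$ and carries a probability measure $\mathbb P$. The local and joint violation probabilities are

$$
V_i(\theta)=\mathbb P\{q:\theta\notin\mathcal H^i(q)\},\qquad V(\theta)=\mathbb P\Big\{q:\theta\notin\bigcap_i\mathcal H^i(q)\Big\}.
$$

We order points by cost, break ties lexicographically, and write $\prec$ for this order. A *basis* of a set of rows is a minimal subset with the same least feasible point.

**Assumption 1 (Well-posedness).** Problem (1) is feasible, and every local problem formed by the algorithm has a least feasible point. The primitive $\mathtt{Solve}$ returns this point and a basis by a deterministic rule. All maps involved are measurable.

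Non-degeneracy is not required. In round $t=1,2,\dots$, node $j$ sends a message to node $i$ if $(j,i)\in\mathcal E(t)$. We keep the connectivity condition of Chamanbaz et al. (2017).

**Assumption 2 (Connectivity).** For some integer $L\ge1$, the edges of any $L$ consecutive rounds form a strongly connected graph.

The graph sequence is *prescribed* if it does not depend on the samples, and *fixed* if it is also constant in time.

A *site* is a pair $(i,t)$. The *predecessors* of $(i,t+1)$ are $(i,t)$ and the sites $(j,t)$ with $(j,i)\in\mathcal E(t)$. A *journey* is a sequence of sites, each a predecessor of the next. A step from $(i,t)$ to $(i,t+1)$ is a *pause*. Following Bui-Xuan et al. (2003), a journey is *foremost* if no journey from the same initial site reaches its final node earlier.

**Definition 1.** The *slack* $\omega$ of a graph sequence is one plus the largest number of pauses in a foremost journey.

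On a fixed graph $\omega=1$, since deleting a pause gives an earlier arrival. Under Assumption 2, the set of nodes reached from a site grows at least once every $L$ rounds until it contains all nodes. A foremost journey therefore has at most $(n-1)L$ steps. Its last step is not a pause, so

$$
1\le\omega\le(n-1)L .
$$

**Notation.** We put $\lambda(x)=\ln\frac1{1-x}$ and $w_k=e^{-2.3}k^{-1.1}$. Then $\sum_{k\ge1}w_k=e^{-2.3}\zeta(1.1)<1.07$. Probabilities over all samples drawn by the network are denoted by $\Pr$.

## 3. Randomized Constraints Consensus

Node $i$ has levels $\varepsilon_i,\delta_i\in(0,1)$ and uses the sample sizes

$$
M_i(k)=\left\lceil\frac{2.3+1.1\ln k+\ln(1/\delta_i)}{\lambda(\varepsilon_i)}\right\rceil , \tag{2}
$$

which satisfy $(1-\varepsilon_i)^{M_i(k)}\le\delta_iw_k$.

> **Algorithm 1** (Chamanbaz et al., 2017), at node $i$.
>
> *Initialization.* Set $[\theta^i(1),B^i(1)]=\mathtt{Solve}(H^i(0))$ and $k^i(1)=1$.
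>
> *Round $t$.*
>
> 1. *Verification.* If $t=1$ or $\theta^i(t)\ne\theta^i(t-1)$, test $\theta^i(t)$ on $M_i(k^i(t))$ fresh independent samples. The test fails if $\theta^i(t)\notin\mathcal H^i(q)$ for some sample $q$. In that case let $C=H^i(q)$ for the first such sample. In all other cases let $C=\emptyset$.
> 2. *Optimization.* Send $B^i(t)$ along the outgoing edges and set
> $$[\theta^i(t+1),B^i(t+1)]=\mathtt{Solve}\Big(C\cup B^i(t)\cup\bigcup_{(j,i)\in\mathcal E(t)}B^j(t)\Big).$$
> 3. *Counter.* Set $k^i(t+1)=k^i(t)+1$ if a test was made, and $k^i(t+1)=k^i(t)$ otherwise.

We call these counters *local*. We also study a variant with *relayed counters*, in which $k^i(t)$ is sent together with $B^i(t)$ and step 3 becomes

$$
k^i(t+1)=\max\Big\{k^i(t)+f^i(t),\ \max_{(j,i)\in\mathcal E(t)}k^j(t)\Big\}. \tag{3}
$$

Here $f^i(t)=1$ if a test fails at $(i,t)$, and $f^i(t)=0$ otherwise. In both versions $k^i(t)\le t$.

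Adding rows cannot lower the least feasible point. This gives two properties.

- **(P1)** Candidates are non-decreasing along every journey. In particular, a node tests a given point at most once.
- **(P2)** If a test fails at $(i,t)$, then $\theta^i(t+1)\succ\theta^i(t)$.

We let the rounds continue forever, and say that the run *settles* at $\theta_{\rm sol}$ if all nodes hold this point from some time on. By (P2), every node has then passed its test of $\theta_{\rm sol}$.

**Remark 1 (Stopping).** In the original algorithm a node stops when its candidate $\theta$ has been unchanged for $2nL+1$ rounds. If this period begins at time $t$, then (P1) forces all nodes to hold $\theta$ at times $t+(n-1)L$ and $t+(n-1)L+1$. After that no test is made, and every union of current bases has least point $\theta$. So the run has settled, and our results apply to the returned point.

## 4. Analysis of the Certificate

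We measure the quality of a point by

$$
S(\theta)=\sum_{i=1}^n\frac{\lambda(V_i(\theta))}{\lambda(\varepsilon_i)} .
$$

The known analysis bounds each term of this sum by one. We bound the whole sum by one. Since $V\le\sum_iV_i\le\sum_i\lambda(V_i)$,

$$
S(\theta)\le1\quad\Longrightarrow\quad V_i(\theta)\le\varepsilon_i\ \text{ for all } i,\quad\text{and}\quad V(\theta)\le\max_i\lambda(\varepsilon_i). \tag{4}
$$

Note that $\lambda(\varepsilon_i)=\varepsilon_i+O(\varepsilon_i^2)$. Let $\mathrm{Bad}$ be the event that the run settles and $S(\theta_{\rm sol})>1$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and put $\bar\delta=\max_i\delta_i$ and $\beta_k=\max_i(1-\varepsilon_i)^{M_i(k)}$.*

*(i) With local counters and a prescribed graph sequence of slack $\omega$,*

$$
\Pr(\mathrm{Bad})\ \le\ 1-\prod_{k\ge1}(1-\beta_k)^{\omega}\ \le\ 1.07\,\omega\,\bar\delta . \tag{5}
$$

*In particular, $\Pr(\mathrm{Bad})\le1.07\,\bar\delta$ on every fixed graph.*

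*(ii) With relayed counters, (5) holds with $1$ in place of $\omega$ for every prescribed graph sequence.*

*(iii) With local counters, (5) holds with $nL$ in place of $\omega$ even if $\mathcal E(t)$ is chosen by an adversary who knows all samples of rounds $1,\dots,t$.*

The constant $1.07$ is unrelated to the network. It appears because $\ln\zeta(1.1)\approx2.36$ is rounded down to $2.3$ in (2).

### Replaying a run in order of cost

Assume for now that the graph sequence is prescribed. Attach to every site an independent infinite sequence of samples, of which a test at that site reads an initial segment.

The *state* of a site consists of its basis, its candidate, its counter, and a flag saying whether a test is made there. The state of $(i,t+1)$ is determined by the states of its predecessors and by the outcome $C$ at $(i,t)$. We identify a test with its site.

The *key* of a site in a run is the triple $(\theta^i(t),t,i)$, and keys are compared lexicographically. By (P1), keys increase strictly along journeys.

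For a finite set $R$ of sites, the *$R$-run* is the execution in which tests at sites of $R$ use their samples and all other tests are declared successful. It involves finitely many rows, hence finitely many candidates and finitely many tests. The execution in which all tests use their samples is the *true run*.

**Lemma 1.** *Let $\gamma$ be the least key of a test of the $R$-run outside $R$, with $\gamma=\infty$ if there is none. If a site has key at most $\gamma$ in the $R$-run or in the true run, then it has the same state in both.*

*Proof.* We use induction on time. The states at time $1$ agree. Suppose $(i,t+1)$ has key at most $\gamma$ in one of the runs. Its predecessors have keys below $\gamma$ in that run, so their states agree in the two runs. If $(i,t)$ is a test, its key in the $R$-run is thus below $\gamma$. It therefore belongs to $R$ and has the same outcome in both runs. Hence the states at $(i,t+1)$ agree. ∎

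Put $R_0=\emptyset$. As long as the $R_s$-run has a test outside $R_s$, let $\sigma_{s+1}$ be the one with least key, and put $R_{s+1}=R_s\cup\{\sigma_{s+1}\}$.

By Lemma 1, $\sigma_{s+1}$ is a test of the true run with the same key, and every true test of smaller key lies in $R_s$. By induction, $R_s$ consists of the $s$ true tests with the smallest keys, and these have the same states in the $R_s$-run. If the true run has finitely many tests, the procedure lists all of them.

Let $\mathcal F_s$ be generated by $\sigma_1,\dots,\sigma_s$ and their samples. For given sites $a_1,\dots,a_s$, the event $\{\sigma_1=a_1,\dots,\sigma_s=a_s\}$ depends only on the samples at these sites. Consequently, given $\mathcal F_s$, the $R_s$-run is known and the samples outside $R_s$ are still independent with law $\mathbb P$.

We say that step $s$ *proposes* the point $\xi$ if the tests of the $R_s$-run outside $R_s$ are exactly $n$ tests of $\xi$, one at each node. This is determined by $\mathcal F_s$. A proposed point is called a *finalist*.

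If step $s$ proposes $\xi$, the tests in $R_s$ concern points strictly below $\xi$. Indeed, their keys are smaller than those of the $n$ remaining tests, and no node tests $\xi$ twice. Since every candidate is tested, the $R_s$-run never exceeds $\xi$ and settles at $\xi$. A later step can only propose a larger point, because $\sigma_{s+1}$ is a test of $\xi$. So the finalists form a finite or infinite sequence $\xi_1\prec\xi_2\prec\cdots$ of candidates of the true run. All initial candidates are at most $\xi_1$.

**Lemma 2.** *If the true run settles, it settles at a finalist. If step $s$ proposes $\xi$, and $k_1,\dots,k_n$ are the counters at the tests of $\xi$ in the $R_s$-run, then*

$$
\Pr(\text{the true run settles at }\xi\mid\mathcal F_s)=\prod_{i=1}^n\big(1-V_i(\xi)\big)^{M_i(k_i)} . \tag{6}
$$

*When the true run settles at $\xi$, it coincides with the $R_s$-run.*

*Proof.* A run that settles has finitely many tests. The $n$ tests with the largest keys are the successful tests of $\theta_{\rm sol}$, and the others form $R_s$ for some $s$. Declaring these $n$ tests successful changes nothing. So the $R_s$-run is the true run, and step $s$ proposes $\theta_{\rm sol}$. No other step proposes this point.

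Now let step $s$ propose $\xi$, and carry out its $n$ remaining tests on their samples. If all succeed, the true run equals the $R_s$-run and settles at $\xi$. The converse was just shown. The sites and sample sizes of these tests are determined by $\mathcal F_s$, and the sites lie outside $R_s$. This gives (6). ∎

**Lemma 3.** *Let $a<b$, and suppose that $\theta^v(t)\succeq\xi_b$ in the true run. Then some journey leads from a site holding $\xi_a$ to $(v,t)$ and contains $b-a$ pauses that start at failed tests.*

*Proof.* Let step $s$ propose $\xi$, and consider a site whose true candidate exceeds $\xi$. The true run and the $R_s$-run differ there. Among the sites at which they differ and from which a journey leads to the given site, take an earliest one, say $(u,\tau+1)$. Its predecessors have equal states in the two runs, so the outcomes at $(u,\tau)$ must differ. Hence $(u,\tau)$ is a test outside $R_s$, that is, a test of $\xi$, and it fails in the true run. We obtain a journey to the given site that begins with a pause at a failed test of $\xi$.

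Apply this to $(v,t)$ and $\xi_{b-1}$. Then apply it to the failed test just found and $\xi_{b-2}$, and continue down to $\xi_a$. Concatenating the journeys proves the claim. ∎

**Proof of the first statement.**
We first show that one change of candidate passes at most $\omega$ finalists. Suppose that

$$
\theta^v(t-1)\prec\xi_a\prec\xi_b\preceq\theta^v(t).
$$

The journey given by Lemma 3 is foremost, because an earlier arrival at $v$ would imply $\theta^v(t-1)\succeq\xi_a$ by (P1). Hence $b-a\le\omega-1$, as claimed.

Every node starts at or below $\xi_1$. If the run settles at $\xi_j$, every node has therefore changed its candidate at least $(j-1)/\omega$ times. It tests $\xi_j$ with a counter

$$
k_i\ \ge\ \kappa(j):=1+\lceil(j-1)/\omega\rceil . \tag{7}
$$

Let $F_j$ be the event that the run settles at $\xi_j$ and $S(\xi_j)>1$. By Lemma 2, $\mathrm{Bad}$ is the disjoint union of the events $F_j$. On $F_j$ the product in (6) satisfies

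$$
\prod_i\Big[(1-\varepsilon_i)^{M_i(k_i)}\Big]^{\lambda(V_i(\xi_j))/\lambda(\varepsilon_i)}\ \le\ \beta_{\kappa(j)}^{\,S(\xi_j)}\ \le\ \beta_{\kappa(j)} . \tag{8}
$$

Consider the event that step $s$ proposes the $j$-th finalist and that the product in (6) is at most $\beta_{\kappa(j)}$. It belongs to $\mathcal F_s$. Integrating (6) over this event and summing over $s$ gives

$$
\Pr(F_j)\le\beta_{\kappa(j)}\Pr(\xi_j\text{ exists})\le\beta_{\kappa(j)}\Big(1-\sum_{l<j}\Pr(F_l)\Big). \tag{9}
$$

By induction, $1-\sum_{l\le j}\Pr(F_l)\ge\prod_{l\le j}(1-\beta_{\kappa(l)})$. The function $\kappa$ takes each value at most $\omega$ times, which proves the first inequality in (5). The second follows from $\beta_k\le\bar\delta w_k$.

**Proof of the second statement.**
Lemmas 1–3 apply to both kinds of counter. By (3), relayed counters do not decrease along a journey, and they increase at every pause that starts at a failed test. Lemma 3 with $a=1$ shows that every site holding $\xi_j$ has counter at least $j$. Thus (8) and (9) hold with $\kappa(j)=j$.

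**Proof of the third statement.**
The replay is not available here, so we work in order of time. Let $\xi_1\prec\xi_2\prec\cdots$ now denote the successive values of $\max_i\theta^i(t)$. Let $1=t_1<t_2<\cdots$ be the times at which they first appear. A run can settle only at one of these points.

If $\theta^v(t-1)\prec\xi_a$ and $\theta^v(t)\succeq\xi_b$ with $a\le b$, then

$$
t_a+(b-a)\le t_b\le t\le t_a+(n-1)L .
$$

So one change of candidate passes at most $(n-1)L+1\le nL$ of these points, and (7) holds with $nL$ in place of $\omega$.

The point $\xi_j$ is known before the samples of round $t_j$ are drawn, and no node has tested it earlier. Give node $i$ the factor $(1-V_i(\xi_j))^{M_i(\kappa(j))}$ until it tests $\xi_j$. When it does, replace the factor by the indicator that $\xi_j\in\mathcal H^i(q)$ for the first $M_i(\kappa(j))$ samples of that site.

The product of the $n$ factors is a nonnegative martingale. If $S(\xi_j)>1$, it starts from at most $\beta_{\kappa(j)}$, as in (8). By (7), it reaches $1$ if the run settles at $\xi_j$. This gives (9), and the proof ends as before. ∎

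**Remark 2 (Scope).** Linearity enters only through (P1) and (P2). Theorem 1 therefore also applies to the mixed-integer algorithm of Chamanbaz et al. (2021). A new sample can raise the cost of the final basis only if it is violated by $\theta_{\rm sol}$. So the bound on $V$ in (4) also improves the optimality statements of both papers.

**Remark 3 (Shared constraints).** If all nodes have the same constraint set, then $V_i=V$, and $S\le1$ reads $\lambda(V)\le\big(\sum_i1/\lambda(\varepsilon_i)\big)^{-1}$. With equal levels, the network is then about $n$ times more accurate than one node.

## 5. Worst-Case Instances

In this section all nodes use local counters and the same levels $\varepsilon_0,\delta_0$. We write $M(k)$ for their common sample size.

**Theorem 2.**

*(i) Let $\varepsilon_0<1/2$. On every fixed strongly connected graph, the supremum of $\Pr(\mathrm{Bad})$ over problems with $d=2$ equals $1-\prod_k(1-\beta_k)$.*

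*(ii) Every prescribed graph sequence that satisfies Assumption 2 and has slack $\omega$ admits a starting time with the following property. For all sufficiently small $\delta_0$, and then all sufficiently small $\varepsilon_0$, some problem with $d=\omega+1$ satisfies*

$$
\Pr\{\text{the run settles and }V(\theta_{\rm sol})>\lambda(\varepsilon_0)\}\ \ge\ 0.04\,\omega\,\delta_0 .
$$

*(iii) Let $n\varepsilon_0\le1$. There are a problem with $d=2$ and a prescribed graph sequence satisfying Assumption 2 such that, with probability at least $1-2\delta_0$, the run settles at a point with $V(\theta_{\rm sol})=0.9\,n\varepsilon_0$.*

The first and third statements use the same planar construction. The cost is $y$, and we consider the rows and points

$$
h_j:\ \ 2(-4)^jx+5\cdot2^jy+3\ge0\quad(0\le j\le m),\qquad p_l=\big((-1/4)^l,\,-2^{-l}\big)\quad(1\le l\le m).
$$

At $p_l$ the left side of $h_j$ equals $2(-4)^r-5\cdot2^r+3$, where $r=j-l$. This is zero for $r\in\{-1,0\}$, negative for odd $r>0$, and positive otherwise. The rows $h_{l-1}$ and $h_l$ have positive coefficients of $y$ and coefficients of $x$ with opposite signs. So $p_l$ is their unique minimizer. The point $p_m$ satisfies all rows.

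Let $K_{\rm even}$ and $K_{\rm odd}$ be the sets of rows of even and odd index. Every $H^i(q)$ will consist of $h_0$, $h_1$ and at most one of these two blocks. The sign pattern gives the following rules.

- For $l<m$, the point $p_l$ violates the block containing $h_{l+1}$ and satisfies the other block.
- A union of bases whose largest point is $p_l$ yields $p_l$.
- Adding to this union the block violated by $p_l$ yields $p_{l+1}$.

**Proof of the first statement.**
Take $\varepsilon_0<\rho<1/2$. Give node $1$ the two blocks on two disjoint events of probability $\rho$ that exclude the nominal value. Give no block to the other nodes.

Node $1$ tests $p_1,p_2,\dots$ with counters $1,2,\dots$, and the run settles at the first point that passes. Each $p_l$ with $l<m$ has $S(p_l)>1$, so

$$
\Pr(\mathrm{Bad})=1-\prod_{k<m}\big(1-(1-\rho)^{M(k)}\big).
$$

Let $\rho\downarrow\varepsilon_0$ and then $m\to\infty$. The matching upper bound is Theorem 1(i). Only node $1$ takes part in this construction, so the value is also the worst case for a single processor.

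**Proof of the second statement.**
Choose a foremost journey with $\omega-1$ pauses from a node $u$ to a node $v\ne u$, and start the algorithm when this journey starts. For $l<\omega$, let $u_l$ be the node of its $l$-th pause, and put $u_\omega=u$. None of these nodes is $v$.

The variables are $y_0,\dots,y_\omega$, and the cost is their sum. Every node always has the rows $y_l\ge0$. The remaining rows are

$$
g_0:\ y_0\ge1,\qquad g_l:\ y_l\ge2y_{l-1}-1\quad(1\le l\le\omega).
$$

For $0\le l\le\omega+1$, let $z_l$ have its first $l$ coordinates equal to one and the others equal to zero. Its active rows are $g_0,\dots,g_{l-1}$ and $y_l,\dots,y_\omega\ge0$, and it is their unique minimizer. For $l\le\omega$ it violates only $g_l$, while $z_{\omega+1}$ is feasible. A union of bases thus yields its largest point $z_l$, and adding $g_l$ yields $z_{l+1}$.

Write $\lambda_0=\lambda(\varepsilon_0)$, and let $\eta\in(0,1)$ be chosen below. Node $u$ always has $g_0$. For $1\le l\le\omega$, node $u_l$ has $g_l$ on an event of probability $\eta\lambda_0$, and node $v$ has $g_l$ on an event of probability $(1-\eta)\lambda_0+\lambda_0^2$. For small $\varepsilon_0$ we can take these $2\omega$ events to be disjoint and to exclude the nominal value. Then $V(z_l)>\lambda_0$ for $1\le l\le\omega$. Node $u$ starts at $z_1$ and the other nodes start at $z_0$.

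For $1\le j\le\omega$, prescribe the following outcomes: the test of $z_l$ by $u_l$ fails for each $1\le l<j$, and all other tests succeed. They determine a run in which no candidate exceeds $z_j$.

In this run, the journey carries at least $z_{l+1}$ after its $l$-th pause, for each $l<j$. Indeed, by induction $u_l$ holds at least $z_l$ when that pause starts. If it holds exactly $z_l$, it tests $z_l$ in this round, since an earlier test would have failed and moved it on.

It follows that $v$ holds $z_j$ when the journey ends. Before then $v$ holds $z_0$, as does every site that cannot be reached from the initial site of the journey. So the run settles at $z_j$, and $v$ tests only $z_0$ and $z_j$, the latter with counter $2$. Every test in this run has counter at most $\omega+1$.

Apart from the prescribed failures and the tests of $z_j$ by $u_j$ and $v$, all tests in this run succeed surely. Its probability is therefore at least

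$$
\big(1-(1-\eta\lambda_0)^{M(1)}\big)^{\omega}\,(1-\eta\lambda_0)^{M(\omega+1)}\,\big(1-(1-\eta)\lambda_0-\lambda_0^2\big)^{M(2)} .
$$

As $\varepsilon_0\to0$ we have $\lambda_0M(k)\to\ln\frac1{\delta_0w_k}$, so this expression tends to

$$
\delta_0\,\big(1-(\delta_0w_1)^\eta\big)^{\omega}\,w_{\omega+1}^{\eta}\,w_2^{1-\eta}.
$$

Since $w_2>0.046$, we can fix $\eta$ so small that $w_{\omega+1}^\eta w_2^{1-\eta}>0.045$. For small $\delta_0$ the limit then exceeds $0.04\,\delta_0$. The $\omega$ runs settle at different points, so their probabilities add.

**Proof of the third statement.**
Let $\mathbb Q=\{0,\dots,n\}$, where each of $1,\dots,n$ has probability $\rho=0.9\,\varepsilon_0$. Node $i$ has $K_{\rm odd}$ when $q=i$. Node $1$ also has $K_{\rm even}$ when $q\ne1$. We treat $m$ as infinite and fix it at the end.

Call $p_l$ even or odd according to $l$. An even point has $V_i=\rho$ for all $i$, and $V=n\rho$. By concavity, $1-\rho\ge(1-\varepsilon_0)^{0.9}$. With (2), this shows that a test of an even point with counter $k$ succeeds with probability

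$$
(1-\rho)^{M(k)}\ge\big((1-\varepsilon_0)\delta_0w_k\big)^{0.9}=c_0\,k^{-0.99}, \tag{10}
$$

where $c_0>0$ does not depend on $k$. These numbers are not summable.

An odd point is violated only at node $1$, with probability $1-\rho\ge\varepsilon_0$. The probability that node $1$ ever passes an odd point is at most $\sum_k\beta_k\le1.07\,\delta_0$. At this cost in probability, we analyze the process in which it never does.

Call a node *quiet* if it has passed the test of its current candidate. A configuration is *$i$-ready* if nodes $2,\dots,i$ are quiet and none of them holds a larger point than node $1$. It is *$i$-agreed* if nodes $1,\dots,i$ are quiet at a common even point. The latter property persists as long as only edges among these nodes are used.

*Claim.* For all $i$, $t$ and $\alpha>0$, there is a finite schedule of edges among nodes $1,\dots,i$ that takes every $i$-ready configuration at time $t$ to an $i$-agreed one with probability at least $1-\alpha$.

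For $i=1$, use no edges. Until node $1$ is quiet, every second test concerns an even point. By (10), a sufficiently long wait is enough.

For $i>1$, choose $N$ such that $\prod_{r=0}^{N-1}\big(1-c_0(t+2r)^{-0.99}\big)\le\alpha/2$. Run $N$ phases, each consisting of

1. the schedule for $i-1$, with the current starting time and error $\alpha/(2N)$;
2. one round with the single edge $(1,i)$;
3. two rounds without edges;
4. one round with the single edge $(i,1)$.

Suppose a phase starts $i$-ready and its first part succeeds. Then nodes $1,\dots,i-1$ are quiet at an even point $p_l$, which is at least the candidate of node $i$. Node $i$ receives $p_l$. If it already held this point, or now passes it, the configuration is $i$-agreed.

Otherwise node $i$ moves to the odd point $p_{l+1}$, passes it surely, and sends it to node $1$. The configuration is then $i$-ready again, and the counter of node $i$ has grown by two. Its test of an even point in phase $r=0,\dots,N-1$ thus has counter at most $t+2r$. By (10), the total error is at most $\alpha/2+N\cdot\alpha/(2N)=\alpha$. This proves the claim.

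After a first round without edges the configuration is $n$-ready. Apply the claim with $i=n$ and $\alpha=0.9\,\delta_0$, and use the complete graph afterwards. If the finite part has $T$ rounds, Assumption 2 holds with $L=T+1$. The largest index starts at $2$ and grows by at most one per round, so $m=T+3$ suffices. The total error is at most $1.07\,\delta_0+0.9\,\delta_0<2\delta_0$. ∎

## 6. Numerical Comparison

Suppose the goal is $V(\theta_{\rm sol})\le\varepsilon$, with failure probability at most $\delta$. By Theorem 1(i) and (4), we may take $\varepsilon_i=1-e^{-\varepsilon}$ and $\delta_i=e^{-0.1}\delta/\omega$. Rule (2) becomes

$$
M(k)=\left\lceil\frac{2.4+1.1\ln k+\ln(\omega/\delta)}{\varepsilon}\right\rceil . \tag{11}
$$

Here $\omega$ is replaced by $1$ for relayed counters, and by $nL$ if the communication pattern may depend on the samples.

Table 1 evaluates the size of the first test in the setting of Chamanbaz et al. (2017). They take $\varepsilon=0.1$ and $\delta=10^{-8}$, and split these as $\varepsilon_i=\varepsilon/n$ and $\delta_i=\delta/n$. The last column is computed from the empirical violations they report. No new simulation was run.

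**Table 1.** Samples in the first test at each node.

| $n$ | Split levels | (11), fixed graph | (11), adversarial graph, $L=100$ | Reported violation divided by $\varepsilon/n$ |
|---|---|---|---|---|
| 10 | 2,291 | 209 | 278 | 0.028 |
| 20 | 4,732 | 209 | 285 | 0.034 |
| 50 | 12,305 | 209 | 294 | 0.035 |
| 100 | 25,314 | 209 | 301 | 0.029 |

The last column is nearly constant, which agrees with the scaling in (4).

## 7. Conclusions

We have determined how the local levels of randomized constraints consensus combine. On a fixed graph, the network certifies all of its constraints jointly with essentially the sample sizes that one processor would use for its own. On a time-varying graph, a node can skip candidates that might have ended the run. The resulting loss of confidence is proportional to the slack, and for large slack the joint violation can reach ninety percent of the sum of the local levels. Relayed counters remove this loss on every prescribed graph sequence.

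These results bound the probability of returning an unreliable point. They do not bound the number of rounds needed to return one.
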